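# What Squaring the Autocovariances Costs in Sparse Factor Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The loadings of a factor model for $n$ observations of a $p$-dimensional time series are often estimated from $\widehat M=\sum_k\widehat\Sigma_y(k)\widehat\Sigma_y(k)^T$. Wu, Dou and Zhang add an $L_1$ constraint to this method in order to admit larger $p$. We prove a lower bound for every estimator computed from $\widehat M$. Let the loading vectors have $L_1$ norm of order $\sqrt s$ and the nonzero population eigenvalues have order $\lambda\le s^2$, where $s=o(p)$ and $n\lambda=o(p^2)$. Consider sub-Gaussian, finitely dependent series whose factors are uncorrelated with the noise. Up to a logarithmic factor, the best worst-case squared error attainable from $\widehat M$ is $\min\{1,sp/(n\lambda)\}$, and the constrained estimator attains it. From the raw data the corresponding rate is $\min\{1,s/\sqrt{n\lambda}\}$. When $\lambda=s$, consistency from $\widehat M$ therefore requires $p=o(n)$, however sparse the loadings are. If $p\lambda=o(s^3)$, the lower bound holds already for Gaussian factors with independent i.i.d. Gaussian noise. In the larger class, the number of factors cannot be determined from $\widehat M$ when $n\lambda=o(sp)$.

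*Key words and phrases:* Autocovariance, high dimensional time series, information loss, minimax lower bound, sparse factor model.

## 1. Introduction

Suppose that a few latent factors carry all the serial dependence of a high dimensional series. Lam, Yao and Bathia (2011) estimate their loading space by the leading eigenvectors of a matrix $\widehat M$, formed by multiplying each sample autocovariance by its transpose and summing over lags. The method allows strongly cross-correlated noise, because white noise contributes nothing to lagged covariances. The eigenvalues of the same matrix are used to count the factors (Lam and Yao (2012)).

Recent work introduces sparsity after $\widehat M$ has been formed. Wu, Dou and Zhang (2026), abbreviated WDZ below, maximize $\operatorname{tr}(\Theta^T\widehat M\Theta)$ over orthonormal columns with $L_1$ norm at most $p^\delta$. Liu and Wang (2025) apply a concave penalty to the leading eigenspace of $\widehat M$. For eigenvalues of order $p^{2\delta}$, WDZ give the squared error bound $\sqrt{p\log p/n}$. This bound requires $p\log p=o(n)$ even if each loading vector has only a few nonzero entries.

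In sparse principal component analysis the dimension enters only through $\log p$ (Vu and Lei (2012); Birnbaum et al. (2013)). One might therefore expect a sharper proof, a better penalty or a bias correction to remove the factor $p$. We show that a sharper proof squares the WDZ bound, provided the factors are uncorrelated with the noise and we are in the high dimensional regime (2.2) below. Apart from a logarithm, no function of $\widehat M$ does better. Thresholding the autocovariances before squaring them does remove the factor $p$. The information is thus lost when $\widehat M$ is formed.

Earlier results on the limits of this method concern its eigenvalues or particular estimators. For example, Li, Wang and Yao (2017) find the phase transition for the eigenvalues when $p\asymp n$. Minimax bounds for sparse principal components do not address our question, since there the sample covariance is sufficient in the Gaussian model. We know of no earlier lower bound that isolates the information in $\widehat M$.

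A bias calculation would not give such a bound, since an arbitrary estimator may use one part of $\widehat M$ to correct another. We compare the full laws of $\widehat M$ under two models. The Gaussian case is the delicate one, because the same series appear on both sides of each sample autocovariance.

Two familiar ideas enter the proof. An unknown right singular vector turns a mean into a variance, as in the lower bounds of Cai and Zhang (2018). Also, an $m\times m$ Wishart matrix is close to a Gaussian matrix in total variation when $m^3=o(n)$ (Jiang and Li (2015); Bubeck et al. (2016)). We prove an approximation of this kind for a bounded number of rows and columns of the sample autocovariances, under $m^2=o(n)$, and show that it suffices.

Section 2 specifies the models and estimators. Section 3 states the results, Section 4 constructs the least favourable examples, and Section 5 discusses what remains open. The proofs are in the Supplementary Materials at the end.

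We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. The total variation distance between laws is TV. A *flat* vector is the indicator of a set of coordinates, scaled to unit length. The letters $c,C$ denote positive constants that do not depend on $n,p,s,\lambda$.

## 2. Models and Estimators

### 2.1 Sparse factor model

We observe

$$y_t=\Theta x_t+\epsilon_t,\qquad t=1,\dots,n, \tag{2.1}$$

where $\Theta=(\theta_1,\dots,\theta_r)$ is $p\times r$. Put $\Sigma_y(k)=\operatorname{Cov}(y_{t+k},y_t)$, define $\Sigma_x(k)$ in the same way, and let $M=\sum_{k=1}^{k_0}\Sigma_y(k)\Sigma_y(k)^T$. The positive integers $r,k_0$ are fixed, and $K$ is a sufficiently large constant depending on them.

**Condition 1** (factor). The process $(x_t,\epsilon_t)$ is strictly stationary and centred. The matrices $\Sigma_x(k)$, $0\le k\le k_0$, are nonsingular. The nonzero eigenvalues of $M$ satisfy $K\lambda\ge\lambda_1>\dots>\lambda_r\ge\lambda$.

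**Condition 2** (loading). $\Theta^T\Theta=I_r$, and $\sqrt s/K\le\|\theta_i\|_1\le K\sqrt s$ for each $i$.

**Condition 3** (noise). The noise is white, and the entries of its covariance $\Sigma_\epsilon$ are bounded by $K$. Moreover, $\operatorname{Cov}(x_t,\epsilon_{t'})=0$ for all $t,t'$.

**Condition 4** (tails and memory). $E\exp(y_{it}^2/K)\le2$ for each $i$, and $(x_t,\epsilon_t)$ is $K$-dependent.

Let $\mathcal P_r$ be the class of these models. Let $\mathcal G_r$ be the subclass in which $(x_t,\epsilon_t)$ is a Gaussian process, so that the noise is i.i.d. and independent of the factors. With $s=\lceil p^{2\delta}\rceil$, every model in $\mathcal P_r$ satisfies Conditions 1–6 of WDZ. Our lower bounds therefore apply to their larger class too.

The integers $p,s$ and the number $\lambda$ may vary with $n$. We assume throughout that

$$n\to\infty,\qquad 1\le s=o(p),\qquad 0<\lambda\le s^2,\qquad n\lambda=o(p^2). \tag{2.2}$$

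The restriction $\lambda=O(s^2)$ is already forced by the conditions, since the entries of $\Sigma_x(k)=\Theta^T\Sigma_y(k)\Theta$ are $O(s)$ for $k\ge1$.

### 2.2 The estimators

Define

$$\widehat\Sigma_y(k)=\frac1{n-k}\sum_{t=1}^{n-k}(y_{t+k}-\bar y)(y_t-\bar y)^T,\qquad \widehat M_k=\widehat\Sigma_y(k)\widehat\Sigma_y(k)^T,\qquad \widehat M=\sum_{k=1}^{k_0}\widehat M_k .$$

Call an estimator **$\widehat M$-based** if it is a measurable function of $\mathbb M=(\widehat M_1,\dots,\widehat M_{k_0})$ and of randomness independent of the data. It may use the constants that define the class, and it may weight the lags in any way.

This definition covers the estimators of Lam, Yao and Bathia (2011), WDZ and Liu and Wang (2025), provided their tuning parameters and starting values are fixed or computed from $\mathbb M$. It does not cover tuning that returns to the raw data.

The loss is $\mathcal D(\widehat\Theta)=\|\widehat\Theta\widehat\Theta^T-\Theta\Theta^T\|_F^2$. We compare two estimators.

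- The WDZ estimator $\widehat\Theta_{\rm con}$ maximizes $\operatorname{tr}(V^T\widehat MV)$ over $p\times r$ matrices with orthonormal columns of $L_1$ norm at most $K\sqrt s$. It is $\widehat M$-based.
- To obtain $\widehat\Theta_{\rm thr}$, first set to zero the entries of $\widehat\Sigma_y(k)$ of modulus at most $2t_n$, where $t_n=C_0\sqrt{\log p/n}$ and $C_0$ is a large constant. Then square, sum over lags and take the $r$ leading eigenvectors. This is the thresholding of Bickel and Levina (2008), applied to autocovariances as in Chang, Guo and Yao (2018).

## 3. Asymptotic theory

Set

$$\psi=\min\Big\{1,\frac{sp}{n\lambda}\Big\},\qquad \psi_0=\min\Big\{1,\frac{s}{\sqrt{n\lambda}}\Big\}.$$

**Theorem 1.** *Assume (2.2). There is $c>0$ such that, for all large $n$, every $\widehat M$-based estimator satisfies*

$$\sup_{P\in\mathcal P_r}P\{\mathcal D(\widehat\Theta)\ge c\psi\}\ge\frac13. \tag{3.1}$$

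*The supremum may be restricted to two models with the same noise law.*

In the models used for Theorem 1, the factors and the noise share a volatility pattern. The next theorem dispenses with such a pattern.

**Theorem 2.** *Assume (2.2) and $p\lambda=o(s^3)$. Then (3.1) holds with $\mathcal G_r$ in place of $\mathcal P_r$.*

Both theorems use strongly cross-correlated noise. For the sparsest loadings this can be avoided.

**Theorem 3.** *Let $s=\lambda=1$ and $p\ge n\to\infty$. Then (3.1) holds, with $\psi=1$, over the models in $\mathcal P_r$ for which $\Sigma_\epsilon$ has condition number at most $2$.*

The following complements, proved by standard arguments, show that the lower bound is nearly sharp and that the raw data permit a better rate.

**Theorem 4.** *Assume (2.2).*

*(i) Uniformly over $\mathcal P_r$, $\ \mathcal D(\widehat\Theta_{\rm con})=O_p\{sp\log p/(n\lambda)\}$.*

*(ii) Uniformly over $\mathcal P_r$, $\ \mathcal D(\widehat\Theta_{\rm thr})=O_p\{s\sqrt{\log p/(n\lambda)}\}$.*

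*(iii) For all large $n$, every estimator based on $y_1,\dots,y_n$ satisfies $\sup_{P\in\mathcal G_r}P\{\mathcal D(\widehat\Theta)\ge c\psi_0\}\ge1/3$.*

Substituting the calibration of Corollary 1 of WDZ gives the following.

**Corollary 1.** *Let $0\le\delta<1/2$, $s=\lambda=\lceil p^{2\delta}\rceil$ and $n=o(p^{2-2\delta})$, with $n\to\infty$. The minimax rate of $\widehat M$-based estimators over $\mathcal P_r$ lies between $\min(1,p/n)$ and $p\log p/n$. The same is true over $\mathcal G_r$ if $\delta>1/4$. The estimator $\widehat\Theta_{\rm thr}$ has rate $p^\delta\sqrt{\log p/n}$.*

**Theorem 5.** *Assume (2.2), $r\ge2$ and $n\lambda=o(sp)$. For all large $n$, every $\widehat M$-based estimator of the number of factors is wrong with probability at least $1/3$ under some model in $\mathcal P_{r-1}\cup\mathcal P_r$.*

**Remark 1.** (i) In our notation, Theorem 2 of WDZ gives the bound $\{sp\log p/(n\lambda)\}^{1/2}$. Theorem 4(i) squares it, using the extra assumption that the factors are uncorrelated with past noise. Theorem 1 shows that their consistency condition is necessary for $\widehat M$-based estimators, up to the factor $\log p$.

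(ii) For $\delta=0$ the gap is exponential. Uniform consistency from $\widehat M$ needs $p=o(n)$, whereas $\log p=o(n)$ suffices for $\widehat\Theta_{\rm thr}$.

(iii) In the Gaussian class a polynomial gap remains for $0<\delta\le1/4$ and $s=\lambda=\lceil p^{2\delta}\rceil$. If $n=o(s^2)$, choose $p'$ with $\max(n,s)=o(p')$ and $p'=o(s^2)$. Apply Theorem 2 in dimension $p'$ and append zero series. This rules out uniform consistency from $\widehat M$ when $n=o(p^{4\delta})$, although $p^{2\delta}\log p=o(n)$ suffices for $\widehat\Theta_{\rm thr}$.

(iv) The sequential test of WDZ is a randomized function of the eigenvalues of $\widehat M$. Theorem 5 applies with $\lambda=s\to\infty$ and $n=o(p)$. Their Theorem 4 therefore needs a further restriction, even when the eigenvalues diverge.

## 4. Least Favourable Examples

The examples use the same loadings. For a small constant $c_0\in(0,1)$, put

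$$h=c_0\sqrt\psi,\qquad s'=\lceil s/\psi\rceil .$$

By (2.2), $s'=o(p)$. Take flat vectors $u_0,u_1,\theta_2,\dots,\theta_r$ with disjoint supports. The support of $u_1$ has size $s'$, and the others have size $s$. Define

$$\theta_1^\pm=\frac{u_0\pm hu_1}{\sqrt{1+h^2}} .$$

Since $h\sqrt{s'}\le\sqrt{2s}$, both loading matrices satisfy Condition 2.

Let $\mathcal E$ be the span of the $d=r+1$ flat vectors. In this basis of $\mathcal E$, put

$$\Lambda=\operatorname{diag}(\sqrt s,\sqrt{s'},\sqrt s,\dots,\sqrt s),\qquad \Omega_\pm=I\mp\varrho(u_0u_1^T+u_1u_0^T),\qquad 0<\varrho\le\tfrac12 .$$

Finally, define $\mu_i>0$ by $k_0\mu_i^2=(r+1-i)\lambda$. In both examples $M=k_0\sum_i\mu_i^2\theta_i\theta_i^T$, so the loadings are eigenvectors of $M$ and the eigengaps equal $\lambda$.

**Example 1** (intermittent volatility). A *pulse* of span $k$ with values $(a,b)$ consists of the vector $a$, then $k-1$ zeros, then the vector $b$. It is padded with $k_0$ zeros on each side. An *episode* concatenates, in a fixed order, the following independent pulses for each $k=1,\dots,k_0$:

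- for each $i\le r$, a factor pulse $(\xi\theta_i,-\xi\theta_i)$, where $\xi=\pm\sqrt{\beta_i}$ with equal probabilities;
- a noise pulse $(z,e)$, where $z\in\mathcal E^\perp$ and $e\in\mathcal E$ are independent centred Gaussian vectors.

The episode length $\ell$ depends only on $r,k_0$. Mark the integers independently with probability $\pi=1/(20\ell)$. Start an independent episode at each marked time whose $\ell-1$ predecessors are unmarked, and set $y_t=0$ outside episodes. Episodes do not overlap, and they start at rate $\pi_1=\pi(1-\pi)^{\ell-1}$. Take $\beta_i=\mu_i/\pi_1$, so that $\Sigma_x(k)=-\operatorname{diag}(\mu_i)$ for $1\le k\le k_0$.

We use two versions of the noise.

*(a)* Let $w_1,\dots,w_{d+1}$ be flat vectors on further disjoint sets of size $b=\lfloor p/(2d+2)\rfloor$. Take $z=\sqrt b\sum_a\zeta_aw_a$ and $e=\Lambda g$, where $\zeta$ and $g$ are standard Gaussian. The noise law is the same for both signs.

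*(b)* Suppose $s=\lambda=1$ and $p\ge n$, so that $\Lambda=I$. Let $z$ be standard Gaussian on the $m=p-d$ remaining coordinates. Let $e\sim N(0,\Omega_\pm)$, with

$$\varrho=\frac{\pi_1n\beta_1^2h}{m(1+h^2)}\le Cc_0 .$$

The process is stationary and $2\ell$-dependent. Given the marks, noise values at different times are independent, centred and independent of the factors. The factor pulses have entries of size at most $C\lambda^{1/4}s^{-1/2}\le C$. Hence both versions belong to $\mathcal P_r$. In (b), $\Sigma_\epsilon$ has condition number $(1+\varrho)/(1-\varrho)\le2$ for small $c_0$.

**Example 2** (Gaussian). Assume $p\lambda=o(s^3)$, which implies $\mu_1=o(s)$. Let the factors be independent Gaussian series. The $i$th has variance $2k_0\mu_i$, autocovariance $\mu_i$ at lags $1,\dots,k_0$, and zero autocovariance at larger lags. Its spectral density is nonnegative.

On $\mathcal E$, choose i.i.d. Gaussian noise so that $y_t$ has covariance $\Sigma_0^\pm=\Lambda\Omega_\pm\Lambda$ there. This is possible because $\Sigma_0^\pm\succeq(s/2)I$.

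Let $(v_j,q_j^\pm)$, $j\le d$, be the eigenpairs of $\Sigma_0^\pm$. Take $q_1^\pm,q_2^\pm$ in the span of $u_0,u_1$, and $q_j^\pm=\theta_{j-1}$ for $j\ge3$. The reflection $u_1\mapsto-u_1$ exchanges the two models. Thus the eigenvalues $v_j\in[s/2,2s']$ and the following quantities do not depend on the sign:

$$\eta=h\sqrt{\frac s{s'}},\qquad \gamma_j^2=\frac{n\mu_1^2\langle\theta_1^\pm,q_j^\pm\rangle^2}{v_js(1+h^2)},\qquad m_j=\Big\lceil\frac{\gamma_j^2\eta+1}{\varrho}\Big\rceil\quad(j=1,2).$$

Put $m_j=0$ for $j\ge3$. For each $j$, take $m_j$ flat vectors $w_{ja}$ on further disjoint sets of size $\lceil v_j\rceil$. Along each one, add independent i.i.d. Gaussian noise of variance $v_j$. Any unused coordinates are zero.

Since $\eta\le c_0\psi$, the number of added coordinates is

$$\sum_jm_j\lceil v_j\rceil\le\frac C\varrho\Big(\frac{n\lambda\eta}s+s'\Big)\le\frac C\varrho(c_0p+s')\le\frac p2 \tag{4.1}$$

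for large $n$, provided $\varrho$ is fixed first and $c_0$ is then chosen small. Every coordinate of $y_t$ has variance at most one, so both models belong to $\mathcal G_r$.

The added series have exactly the variances of the informative directions $q_1^\pm,q_2^\pm$, which hides those directions after squaring. Their numbers $m_j$ are chosen so that the change in noise covariance cancels the change in loading.

## 5. Conclusions and discussions

On $\mathcal P_r$ and under (2.2), the WDZ estimator is within a logarithm of the best possible use of $\widehat M$. A larger improvement has to use further information from the data. Thresholding before squaring does this. The data-dependent weight matrix of Qiao et al. (2025) and the use of contemporaneous covariances by Zhao and Chen (2026) also fall outside our lower bounds.

We have not closed the logarithmic gaps. The condition $p\lambda=o(s^3)$ in Theorem 2 comes from the Gaussian approximation in Lemma 2, and we do not know the best $\widehat M$-based rate over $\mathcal G_r$ when it fails. Our upper bounds do not cover factors that are correlated with past noise.

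## Supplementary Materials

### S1. Technical lemmas

We use the standard bounds $\mathrm{TV}\{N(a,I),N(a',I)\}\le\|a-a'\|$ and $\mathrm{TV}\{N(0,A),N(0,I)\}\le C\|A-I\|_F$. A *GOE matrix* is a symmetric matrix with independent centred Gaussian entries, of variance $2$ on the diagonal and $1$ above it.

**Lemma 1.** *Let $g$ be standard Gaussian, of dimension depending on $n$. For $i\le\nu$, with $\nu$ fixed, let $U_i=g^TA_ig-\operatorname{tr}A_i+f_i^Tg$, where $A_i$ is symmetric. Suppose that $\|A_i\|\to0$, $\|f_i\|\to0$ and $2\operatorname{tr}(A_iA_j)\to1\{i=j\}$. Then $U\to N(0,I_\nu)$ in total variation.*

*Proof.* For $t\in\mathbb R^\nu$, let $\alpha_l$ be the eigenvalues of $\sum_it_iA_i$. Diagonalization shows that the characteristic function of $U$ tends to $e^{-\|t\|^2/2}$ and has modulus at most $\prod_l(1+4\alpha_l^2)^{-1/4}$.

For large $n$ and all $t$, we have $\max_l\alpha_l^2\le\|t\|^2/(16\nu)$ and $\sum_l\alpha_l^2\ge\|t\|^2/4$. By concavity of $\log(1+x)$, the product is then at most $\{1+\|t\|^2/(4\nu)\}^{-\nu}$, which is integrable. Fourier inversion and dominated convergence give convergence of the densities, and Scheffé's lemma completes the proof. ∎

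Let $L$ be the $n\times n$ lower shift matrix and $J=I-\mathbf 1\mathbf 1^T/n$. Put $S_k=JL^kJ$ and $S_{-k}=S_k^T$. With $Y=(y_1,\dots,y_n)$, we have $(n-k)\widehat\Sigma_y(k)=YS_kY^T$. The matrix $S_k$ has norm at most one and differs from $L^k$ by a matrix of rank at most two. Consequently,

$$\operatorname{tr}(S_kS_l^T)=n1\{k=l\}+O(1),\qquad 1\le|k|,|l|\le k_0. \tag{S.1}$$

**Lemma 2.** *Let the $d\times n$ matrix $X$, with $d$ fixed, be a sample from a centred stationary Gaussian series with covariance $I_d$. Suppose its autocovariances $\Gamma_k$ satisfy $\|\Gamma_k\|\le\phi$ for $1\le k\le k_0$ and vanish at larger lags. Let $Z$ be an independent $m\times n$ standard Gaussian matrix. Assume*

$$(m+1)\phi^2+m^2/n\to0. \tag{S.2}$$

*Then, jointly with $Z$ and up to $o(1)$ in total variation, the entries of*

$$n^{-1/2}XS_kX^T-\sqrt n\,\Gamma_k,\qquad n^{-1/2}XS_kZ^T,\qquad n^{-1/2}ZS_kX^T\qquad(1\le k\le k_0)$$

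*are independent standard Gaussian variables, independent of $Z$.*

*Proof.* Stack the rows of $X$ as $V^{1/2}g$, with $g$ standard Gaussian. Then $\|V-I\|\le2k_0\phi$. Write $V_{ij}$ for the $n\times n$ blocks of $V$, and $z_a^T$ for the rows of $Z$.

Given $Z$, the last two families form a Gaussian vector $Rg$ of dimension $2k_0dm$. The entries of $RR^T$ are

$$n^{-1}z_a^TS_kV_{ij}S_l^Tz_{a'},\qquad 1\le|k|,|l|\le k_0 .$$

Each has variance $O(1/n)$. By (S.1), its mean is $1\{a=a'\}[1\{i=j,k=l\}+O(\phi+1/n)]$. Hence

$$E\|RR^T-I\|_F^2=O(m\phi^2+m^2/n)\to0,$$

which proves the claim for these two families.

An entry of $n^{-1/2}XS_kX^T$ is a form $g^TAg$ with $A$ symmetric and $\|A\|=O(n^{-1/2})$. Its mean is the corresponding entry of $\sqrt n\,\Gamma_k$ plus $O(n^{-1/2})$. By (S.1), the covariance matrix of these forms is $I+O(\phi+1/n)$.

Let $\Pi$ project onto the row space of $R$, and condition on $Z$ and $\Pi g$. The quadratic part becomes $(I-\Pi)A(I-\Pi)$. It differs from $A$ by a matrix of rank $O(m)$ and norm $O(n^{-1/2})$, whose trace and Frobenius norm therefore tend to zero. Since $\|\Pi g\|^2=O_p(m)$, the linear coefficient has norm $O_p(\sqrt{m/n})$ and the constant term is $O_p(m/\sqrt n)$. By Lemma 1, the conditional law of the first family tends to the standard Gaussian law in total variation, in probability. Integrating gives the joint statement. ∎

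The next lemma reduces $\mathbb M$ to finitely many small Wishart matrices. Let $\mathcal E$ have fixed dimension $d$ and an orthonormal basis $q_1,\dots,q_d$. Let the $w_{ja}$ be orthonormal vectors in $\mathcal E^\perp$, and consider

$$y_t=\sum_{j=1}^d\sqrt{v_j}\Big(X_{jt}q_j+\sum_{a=1}^{m_j}Z_{jat}w_{ja}\Big), \tag{S.3}$$

where $v_j>0$ and $X,Z$ satisfy Lemma 2 with $m=\sum_jm_j$.

Let $\xi_{kja}$, $0\le a\le m_j$, be independent Gaussian vectors in $\mathcal E$ with covariance $\Sigma_0=\sum_jv_jq_jq_j^T$. Their mean is $\sqrt{n/v_j}\,\Sigma_y(k)q_j$ for $a=0$ and zero otherwise. Put $W_{kj}=\sum_a\xi_{kja}\xi_{kja}^T$ and $W=(W_{kj})_{k\le k_0,\,j\le d}$.

**Lemma 3.** *Two models of the form (S.3) with the same $\mathcal E$, $v_j$, $m_j$ and $w_{ja}$ satisfy*

$$\mathrm{TV}(\mathbb M,\mathbb M')\le\mathrm{TV}(W,W')+o(1).$$

*Proof.* Write $Y=Q_XX+Q_ZZ$, where $Q_X$ has columns $\sqrt{v_j}q_j$ and $Q_Z$ has columns $\sqrt{v_j}w_{ja}$. Let $Y_j$ consist of row $j$ of $X$, followed by the $m_j$ rows of $Z$ in group $j$. Define

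$$B_{kj}=n^{-1/2}Q_XXS_kY_j^T,\qquad D_{kj}=n^{-1/2}ZS_kY_j^T .$$

The columns of $(Q_X,Q_Z)$ are orthogonal, so

$$\widehat M_k=\frac n{(n-k)^2}\sum_jv_j(B_{kj}+Q_ZD_{kj})(B_{kj}+Q_ZD_{kj})^T. \tag{S.4}$$

Thus $\mathbb M=\Phi(B,D)$, with the same map $\Phi$ in both models.

By Lemma 2, at a cost $o(1)$ we may assume three things. The columns of $B_{kj}$ are the $\xi_{kja}$. The first columns of the $D_{kj}$ are independent standard Gaussian vectors, independent of $Z$. Finally, $B$ is independent of $D$. The law of $D$ is then the same in both models.

Let $O=\bigoplus_jO_j$, where $O_j$ is an $m_j\times m_j$ orthogonal matrix, act by

$$B_{kj}\mapsto B_{kj}(1\oplus O_j)^T,\qquad D_{kj}\mapsto OD_{kj}(1\oplus O_j)^T .$$

This preserves the laws of $B$ and of $D$. It conjugates (S.4) by the corresponding rotation of the vectors $w_{ja}$. For fixed $B$, let $\mathcal K_B$ be the law of $\Phi(B,D)$ after conjugation by an independent Haar distributed $O$. The law of $\mathbb M$ is then $E\mathcal K_B$, and $\mathcal K_B$ is unchanged when the group acts on $B$.

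Suppose that $B$ and $B'$ have the same Gram matrices $B_{kj}B_{kj}^T$. For each $j$, the rows of $B_{1j},\dots,B_{k_0j}$ span a space of dimension at most $k_0d$. Acting separately on $B$ and $B'$, we may therefore assume that $B_{kj}$ and $B'_{kj}$ vanish outside their first $1+d_j$ columns, where $d_j=\min(m_j,k_0d)$. Equality of the Gram matrices gives $B'_{kj}=B_{kj}R_{kj}$, with $R_{kj}$ orthogonal and acting only on those columns.

Now apply Lemma 2 to $Z$ itself, with the first $d_j$ rows of each group playing the role of $X$ and with $\phi=0$. The number of these rows is bounded. Up to $o(1)$ in total variation, the first $1+d_j$ columns of all the $D_{kj}$ are independent standard Gaussian vectors, independent of the remaining columns. Hence $(D_{kj}R_{kj})_{k,j}$ and $D$ have laws within $o(1)$ of each other, uniformly in the $R_{kj}$.

Since $\Phi(BR,DR)=\Phi(B,D)$, it follows that $\mathrm{TV}(\mathcal K_B,\mathcal K_{B'})=o(1)$, uniformly over such pairs. Couple the two models so that their Gram matrices agree with probability $1-\mathrm{TV}(W,W')$. This proves the lemma. ∎

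**Lemma 4.** *Let $\gamma\ge0$, $0<\eta\le1$ and $m=\lceil(\gamma^2\eta+1)/\varrho\rceil$. Let $W_\pm=\sum_{a=0}^m\xi_a\xi_a^T$, where the $\xi_a$ are independent Gaussian vectors with covariance $\Omega_\pm$. Their mean is $\gamma(u_0\pm\eta u_1)$ for $a=0$ and zero otherwise. Then $\mathrm{TV}(W_+,W_-)\to0$ as $\varrho\to0$, uniformly in $\gamma$ and $\eta$.*

*Proof.* As $\varrho\to0$, we have $m\ge1/\varrho\to\infty$ and $\Omega_\pm\to I$. By Lemma 1, $W_\pm$ is within $o(1)$ in total variation of

$$\{\gamma(u_0\pm\eta u_1)+g\}\{\gamma(u_0\pm\eta u_1)+g\}^T+m\Omega_\pm+\sqrt m\,H,$$

where $g$ is standard Gaussian and $H$ is an independent GOE matrix. Given $g$, the two means differ by

$$2(\gamma^2\eta-m\varrho)(u_0u_1^T+u_1u_0^T)+2\gamma\eta(gu_1^T+u_1g^T).$$

We have $|\gamma^2\eta-m\varrho|\le2$ and $\gamma\eta\le\sqrt{m\varrho}$. After division by $\sqrt m$, the difference thus has norm at most $4\sqrt\varrho(1+\|g\|)$. The Gaussian shift bound gives the result. ∎

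### S2. Proofs of the theorems

The two loading projections in Section 4 have squared Frobenius distance $8h^2/(1+h^2)^2\ge2h^2$. Suppose that the laws of the available statistic are within $1/3$ in total variation. Then, by Le Cam's two-point argument, every estimator has loss at least $h^2/2$ with probability at least $1/3$ under one of the two models. For Theorems 1–3 it therefore suffices to prove

$$\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le1/3\quad\text{for all large }n. \tag{S.5}$$

**Proof of Theorem 1.** Use Example 1(a) and condition on the marks. With probability at least $9/10$, no episode covers time $1$ or time $n$, and we work on this event. The sample then contains $N$ complete episodes, where $N=\pi_1n+O_p(\sqrt n)$, and its first and last $k_0$ values are zero.

Put $F=\sum_i\beta_i\theta_i\theta_i^T$. Let $B_k=\sum ez^T$, the sum being over the $N$ noise pulses of span $k$. Factor pulses sum to zero, so $\bar y=\bar e+\bar z$ involves only noise. Direct calculation gives

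$$(n-k)\widehat\Sigma_y(k)=B_k-NF-(n+k)\bar y\bar y^T .$$

Since $FB_k^T=0$, the statistic $\mathbb M$ is a function of

$$\bar e,\qquad\bar z,\qquad B_k\bar z-NF\bar e,\qquad B_kB_k^T+N^2F^2\qquad(k\le k_0). \tag{S.6}$$

In the given bases, write

$$n\bar e=\sqrt{k_0N}\,\Lambda\bar g,\qquad n\bar z=\sqrt{k_0Nb}\,\bar\zeta,\qquad B_k=\sqrt{Nb}\,\Lambda G_k .$$

The vector $\bar\zeta$ is standard Gaussian. Given all the $z$'s, the vector $(\bar g,G_1,\dots,G_{k_0})$ is centred Gaussian of fixed dimension. Its covariance tends to the identity in probability by the law of large numbers. At a cost $o(1)$, we may thus take $\bar\zeta$, $\bar g$ and the $G_k$ to be independent and standard Gaussian.

Put $g_k=G_k\bar\zeta/\|\bar\zeta\|$. Given $(\bar g,\bar\zeta)$, the last two statistics in (S.6) are equivalent to

$$g_k-\frac{\sqrt N\,\Lambda^{-1}F\Lambda\bar g}{b\|\bar\zeta\|},\qquad G_kG_k^T+\frac Nb\Lambda^{-1}F^2\Lambda^{-1}. \tag{S.7}$$

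The matrix $G_kG_k^T-g_kg_k^T$ is a $d\times d$ Wishart matrix with $d$ degrees of freedom, independent of $g_k$. The pair $(g_k,G_kG_k^T)$ therefore has a fixed law with a Lebesgue density, and (S.7) is a translate of it.

Now $F_+-F_-=2\beta_1h(1+h^2)^{-1}(u_0u_1^T+u_1u_0^T)$ and $F_+^2-F_-^2=\beta_1(F_+-F_-)$. The first translations in (S.7) differ by

$$O_p\Big(\frac{\sqrt{n\lambda}}p\,h\sqrt{\frac{s'}s}\Big)=o_p(1).$$

The second translations differ by at most

$$\frac{Cn\lambda h}{p\sqrt{ss'}}\le\frac{Cc_0n\lambda\psi}{ps}\le Cc_0 .$$

Translation is continuous in $L_1$. For small $c_0$, the total variation distance is consequently at most $1/10+1/10+o(1)$, including the discarded event. This proves (S.5). ∎

**Proof of Theorem 2.** Example 2 has the form (S.3), with $\phi=2\mu_1/s$. By (4.1), $m\le p/s$, so

$$(m+1)\phi^2\le Cp\lambda/s^3\to0 .$$

For fixed $\varrho$, the definition of $m_j$ also gives $m\le C(n\phi^2+1)$. Hence

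$$m^2/n\le C(m\phi^2+\phi^2+1/n)\to0 .$$

Thus (S.2) holds and Lemma 3 applies.

The matrices $\Lambda^{-1}W_{kj}\Lambda^{-1}$ are independent. Note that

$$\Lambda^{-1}\theta_1^\pm=\frac{u_0\pm\eta u_1}{\sqrt{s(1+h^2)}} .$$

For $j=1,2$, these matrices therefore have the laws in Lemma 4, with $\gamma=\gamma_j$. For $j\ge3$, each is a function of one Gaussian vector, with covariance $\Omega_\pm$ and the same mean in both models. Such a matrix contributes $O(\varrho)$ to the total variation distance.

Fix $\varrho$ so that $\mathrm{TV}(W_+,W_-)\le1/4$. By the uniformity in Lemma 4, this choice does not depend on $c_0$. Then choose $c_0$ to satisfy (4.1). Lemma 3 gives (S.5). ∎

**Proof of Theorem 3.** Use Example 1(b). The reduction to (S.6) is unchanged. Condition also on all the $z$'s. Collect the noise pulses of span $k$ as the columns of a $d\times N$ matrix $E_k$ and an $m\times N$ matrix $Z_k$, so that $B_k=E_kZ_k^T$. Put $A_k=Z_k^TZ_k$, and let $f_k$ be the component of $Z_k^T\bar z$ orthogonal to $\mathbf 1$.

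The centred columns of $Z_k$ are independent of $\bar z$. Hence $\|f_k\|^2/\|\bar z\|^2\sim\chi^2_{N-1}$, and $\|f_k\|\asymp\sqrt p$ with probability tending to one. Also,

$$\operatorname{tr}A_k=Nm+O_p(\sqrt{Nm}),\qquad \|A_k\|=O_p(p),\qquad \|A_k\|_F\ge\operatorname{tr}A_k/\sqrt N .$$

In particular, $\|A_k\|/\|A_k\|_F\to0$ in probability. Consider

$$\frac{E_k\mathbf 1}{\sqrt N},\qquad \frac{E_kf_k}{\|f_k\|},\qquad \frac{E_kA_kE_k^T-\operatorname{tr}(A_k)\Omega_\pm}{\|A_k\|_F}.$$

Write $E_k$ as $\Omega_\pm^{1/2}$ times a standard Gaussian matrix. Condition on the two linear statistics and apply Lemma 1, as in the proof of Lemma 2. This shows that, up to $O(\varrho)+o_p(1)$ in total variation, the three statistics are two standard Gaussian vectors and a GOE matrix, all independent.

Reveal each $E_k\mathbf 1$, which determines $\bar e$. The remaining observations in (S.6) are then equivalent to translates of the second and third statistics. For the second, the translations in the two models differ by

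$$\frac{N\|(F_+-F_-)\bar e\|}{\|f_k\|}=c_0\,O_p(\sqrt{n/p}).$$

For the third, the choice of $\varrho$ bounds the difference by

$$\frac{C\varrho}{\|A_k\|_F}\Big|\frac{N^2m}{\pi_1n}-\operatorname{tr}A_k\Big|=\varrho\,O_p(1).$$

The $O_p$ bounds are uniform in small $c_0$. Since $n\le p$ and $\varrho\le Cc_0$, the Gaussian shift bound gives (S.5) when $c_0$ is small. ∎

**Proof of Theorem 4.** Parts (i) and (ii) are trivial if $\log p>n$, because $\mathcal D\le2r$ and $\lambda\le s^2$. Assume then that $\log p\le n$.

Concatenate the matrices $\Sigma_y(k)$ into a $p\times k_0p$ matrix $\Sigma$, and their sample versions into $\Sigma+\Delta$. Let $\tau$ be the largest absolute entry of $\Delta$. Split time into $\lceil K\rceil+k_0+1$ residue classes. Bernstein's inequality for independent sub-exponential variables, applied to the products and the sample means, gives $P(\tau\le t_n)\to1$ uniformly for large $C_0$.

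Put $\Pi_0=\Theta\Theta^T$. Every orthogonal projection $\Pi$ of rank $r$ satisfies

$$\|(I-\Pi)\Sigma\|_F^2=\operatorname{tr}\{(I-\Pi)M\}\ge\frac\lambda2\|\Pi-\Pi_0\|_F^2. \tag{S.8}$$

By Condition 3, $\Sigma_y(k)=\Theta\Sigma_x(k)\Theta^T$, with $\|\Sigma_x(k)\|\le\sqrt{K\lambda}$. Hence $\|\Sigma\|_1\le Cs\sqrt\lambda$.

(i) Let $\Pi$ project onto the columns of $\widehat\Theta_{\rm con}$. Their $L_1$ constraint gives

$$\|\Pi\Sigma\|_1\le Cs\sqrt\lambda,\qquad \|\Pi\Delta\|_F^2\le Csp\tau^2 .$$

Since $\Theta$ is feasible, $\|(I-\Pi)(\Sigma+\Delta)\|_F^2\le\|(I-\Pi_0)\Delta\|_F^2$. Expanding the square yields

$$\|(I-\Pi)\Sigma\|_F^2\le2\tau\|(I-\Pi)\Sigma\|_1+\|\Pi\Delta\|_F^2\le Cs(\sqrt\lambda\,\tau+p\tau^2).$$

Apply (S.8) on the event $\tau\le t_n$. By (2.2), $\sqrt\lambda\,t_n=o(pt_n^2)$, and (i) follows.

(ii) Let $\widetilde\Sigma$ be the thresholded matrix. If $\tau\le t_n$, an entry with true value $\sigma$ has error at most $\min(|\sigma|,3t_n)$. Thus $\|\widetilde\Sigma-\Sigma\|_F^2\le3t_n\|\Sigma\|_1$. Let $\Pi$ project onto the $r$ leading left singular vectors of $\widetilde\Sigma$. Optimality of the truncated singular value decomposition gives $\|(I-\Pi)\Sigma\|_F\le2\|\widetilde\Sigma-\Sigma\|_F$. Now apply (S.8).

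(iii) Construct the loadings of Section 4 with $\psi_0$ in place of $\psi$. Again $s'=o(p)$. Use the factors of Example 2, and choose Gaussian noise supported on $\mathcal E$ so that $y_t$ has covariance $C_1\Lambda^2$ in both models. For a large constant $C_1$ this is possible, since $\mu_1\le Cs$. The covariance matrices $V_\pm$ of the standardized samples then satisfy $\|V_\pm-I\|\le1/2$ and

$$\|V_+-V_-\|_F^2\le\frac{Cn\lambda h^2}{ss'}\le\frac{Cc_0^2n\lambda\psi_0^2}{s^2}\le Cc_0^2 .$$

For small $c_0$, the laws of the full samples are within $1/3$ in total variation. The two-point argument completes the proof. ∎

**Proof of Theorem 5.** Here $\psi=1$ and $s'=s$ for large $n$. Compare the model with sign $+$ in Example 1(a) with the model obtained by setting its first factor to zero. The latter belongs to $\mathcal P_{r-1}$. The matrices $F$ differ by $\beta_1\theta_1\theta_1^T$, so the translations in (S.7) differ by $O_p(\sqrt{n\lambda}/p)$ and $O\{n\lambda/(sp)\}$, respectively. Both tend to zero. The laws of $\mathbb M$ are therefore within $1/10+o(1)$ in total variation, and the two error probabilities of any estimator sum to at least $9/10-o(1)$. ∎
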